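# How Much Underreaction Does a Crowd Need? Thresholds for Social Learning With Power-Mean Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much individuals must discount private information to guarantee correct social learning when beliefs are pooled by a power mean of order $p$. In the leading case, individuals raise correct likelihoods to a power $\alpha$. With two states, the threshold is $\alpha=1/|p|$. With arbitrarily many states and common pooling weights, it is exactly $1/|p|$ for $p<0$, $1$ for $0<p\le1$, and $1/p^2$ for $p\ge1$. When weights may differ across individuals and $1<p<2$, the threshold with $K$ states is of order $K^{1-p}$. For $p\ge2$ it is zero: however small $\alpha$ is, some three-state society becomes certain, with positive probability, that the truth is false, although each member would learn it alone. Signals can be independent across individuals when $p>2$.

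JEL Classification: D83, D85
Keywords: Social learning, underreaction, group irrationality, power means, networks

> "A wise man, therefore, proportions his belief to the evidence."
> David Hume, *An Enquiry Concerning Human Understanding*

## 1 Introduction

People who exchange opinions often give extra attention to the most confident voices. This habit can mislead a group even when every member reads her own evidence sensibly. A natural remedy is caution. If each person responds only weakly to what she sees, there should be few extreme opinions for the group to amplify.

Chen (2025) gives this remedy a formal basis. In his model, a society repeatedly pools beliefs by a rule of order $p$ and then updates on private signals. He shows that *group irrationality* is common: the society fails to learn although each member would succeed alone. He also shows that raising likelihoods to a small enough power $\alpha$ restores learning, and explains this by a local approximation in which the distortion depends on the product $\alpha p$.

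However, the required $\alpha$ is not quantified, and it may depend on the signals and the state space. This paper asks how far the remedy extends. Is there one level of caution that works in every environment? If so, what is it, and does it survive when people differ in whom they listen to? The following example suggests that the last question is delicate.

**Example 1 (Two Camps).** The states are $\theta^*$, $A$ and $B$, and $\theta^*$ is true. Beliefs are pooled by the cubic mean ($p=3$), and everyone raises correct likelihoods to the power $\alpha=1/10$. There are two symmetric camps, each with a leader and many followers. Camp $A$ works as follows.

- The leader listens equally to her followers. Her own signal rules out $B$ but cannot separate $A$ from $\theta^*$.
- A follower weights her own leader and the other leader in the ratio $1000:1$. She then sees $H$ or $T$. These have probabilities $(0.5,0.5)$ under $\theta^*$, $(0.55,0.45)$ under $A$, and $(0,0.45)$ under $B$. The remaining probability under $B$ falls on a third signal.

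Suppose each leader holds small odds $x$ on $\theta^*$ against her camp's state. A follower who sees $H$ is nearly sure of $A$, whereas one who sees $T$ gives it probability about $10/11$. The cubic mean therefore discounts the second type by $(10/11)^3$. But these are exactly the followers whose evidence favors the truth. In one round, $x^3$ is multiplied by approximately
$$1.001\times\frac{1.1^{-0.3}+(10/11)^3\times0.9^{-0.3}}{1+(10/11)^3}\approx0.9987 .$$
Both camps gradually discard the truth.

The example has two ingredients: a third state, and weights that differ across individuals. I study them in turn.

With two states, the threshold is $\alpha=1/|p|$, whether or not weights differ (Proposition 1). Theorem 1 allows any number of states but keeps common weights, as in Chen's model. A universal level of caution then exists, and I determine it exactly. For $p>1$ it is $1/p^2$, which is more demanding than the local approximation suggests. For $0<p\le1$ it is $1$, so a rule arbitrarily close to log-linear tolerates no overreaction at all in the worst case.

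Theorem 2 allows individual weights and finds two transitions. For $p\le1$, a universal level still exists. For $1<p<2$, the threshold is positive for each number of states $K$ but has order $K^{1-p}$. For $p\ge2$, no level of caution works for all networks, even with three states. The transition at $2$ comes from comparing two effects. Importing a doubt of size $\varepsilon$ from a rival camp helps the truth by order $\varepsilon^p$, while the selection that this doubt creates hurts the truth by order $\alpha\varepsilon^2$.

### 1.1 Related Literature

**Non-Bayesian Social Learning.** The network model follows Jadbabaie et al. (2012) and Molavi et al. (2018). The latter establish correct learning for $p\in[-1,1]$ under correct Bayesian updating. Oukaci et al. (2026) extend this to heterogeneous and time-varying rules whose curvature lies in the same range. My argument for $p\le1$ in Theorem 2(i) adapts the martingale argument of this literature and is included for comparison. The main results concern $p>1$, where that argument fails. Razafindralambo et al. (2026) study the likelihood loss from a single round of power-mean pooling.

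**Misspecified Social Learning.** The closest paper is Chen (2025), whose Propositions 7 and 9 show that sufficient underreaction restores learning in a fixed environment. He allows all rules with a power-mean tail, whereas I study the power mean itself. Proposition 1 is essentially his local analysis combined with a rearrangement inequality. The case $p<0$ of Theorem 1 follows the method of his Proposition 2 and of Frick et al. (2023). The thresholds for positive $p$ and many states cannot be read off behavior near point-mass beliefs.

**Tempered Updating.** Power posteriors are a standard safeguard for a single learner (Walker and Hjort, 2001; Grünwald and van Ommen, 2017). The moment condition that I use to measure reaction is the central condition of van Erven et al. (2015) and is a case of the dominance order of Frick et al. (2023). For a single learner with finitely many states, any positive exponent in this condition suffices. This paper determines the exponent that a group needs.

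Section 2 sets up the model. Sections 3 and 4 treat common and individual weights. Section 5 concludes, and Appendix A contains all proofs.

## 2 Model Setup

The state space $\Theta$ has $K\ge2$ elements, and the true state is $\theta^*$. There are $n\ge2$ individuals with full-support priors $\mu_{i,0}$. Each period $t\geq1$ has two stages.

### 2.1 Social Learning Stage

Fix an order $p\ne0$ and an irreducible row-stochastic matrix $(w_{ij})$. Individual $i$ forms the pooled belief
$$v_{i,t}(\theta)=\frac1{Z_{i,t}}\Big(\sum_j w_{ij}\,\mu_{j,t-1}(\theta)^p\Big)^{1/p},\tag{1}$$
where $Z_{i,t}$ normalizes. Comparison with the arithmetic mean gives $Z_{i,t}\le1$ for $p\le1$, and $1\le Z_{i,t}\le K$ for $p\ge1$.

Weights are *common* if $w_{ij}=w_j$ for all $i$. There is then a single social belief $v_t$.

### 2.2 Private Learning Stage

Signal profiles are i.i.d. over time and have full support on a finite set $\times_iS_i$. They may be correlated across individuals. Let $\mathbb P$ and $\mathbb E$ refer to their true distribution. Individual $i$ updates by
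$$\mu_{i,t}(\theta)\propto v_{i,t}(\theta)\,\psi_i(s_{i,t}|\theta),$$
where $\psi_i>0$ is her pseudo-likelihood. Only the *multipliers* $u_i(\theta)\equiv\psi_i(s_i|\theta)/\psi_i(s_i|\theta^*)$ matter. The following assumption, also used by Chen (2025), is maintained throughout.

**Assumption 1 (Good News).** *For each $i$ and $\theta$, some signal $s$ satisfies $\psi_i(s|\theta)>\psi_i(s|\theta')$ for all $\theta'\ne\theta$.*

### 2.3 Safe Reactions

**Definition 1 (Reaction).** A society has *reaction at most* $\alpha>0$ if $\mathbb E\,u_i(\theta)^{1/\alpha}\le1$ for all $i$ and $\theta$.

The leading case is an *$\alpha$-tempered society*, in which $\psi_i=l_i^\alpha$ and $l_i$ is a correctly specified model of $i$'s signal. Here $\alpha<1$ is underreaction, $\alpha=1$ is Bayes' rule, and $\alpha>1$ is overreaction.

By Assumption 1, $u_i(\theta)$ is nonconstant for $\theta\ne\theta^*$. So if the reaction is at most $\alpha$, Jensen's inequality gives
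$$\mathbb E\log u_i(\theta)<0\quad\text{and}\quad\mathbb E\,u_i(\theta)^s<1\qquad\text{for }\theta\ne\theta^*,\ 0<s<1/\alpha.\tag{2}$$
In particular, everyone would learn the truth alone.

**Definition 2 (Safety).** A level $\alpha$ is *safe* for a class of societies if, in every society of the class with reaction at most $\alpha$, $\mu_{i,t}(\theta^*)\to1$ almost surely for all $i$ and all priors. Let $\alpha^*(p,K)$ be the supremum of the levels that are safe for all societies with order $p$ and at most $K$ states, with $\sup\emptyset=0$.

**Definition 3 (Rejection).** A society *rejects the truth* if, from every profile of priors, $\max_i\mu_{i,t}(\theta^*)\to0$ exponentially fast with positive probability.

### 2.4 Discussion of Assumptions

Definition 1 accommodates misspecification. Suppose a perceived model $\hat l_i$ is consistent, meaning that $\mathbb E\log[\hat l_i(s_i|\theta)/\hat l_i(s_i|\theta^*)]<0$ for each false $\theta$. Differentiating the moment at exponent zero shows that it has reaction at most some finite $\beta$. Then $\hat l_i^{\,a}$ has reaction at most $a\beta$. The positive results below therefore cover all consistent perceptions. The counterexamples use only correct models, tempered by a common power.

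## 3 Learning With Common Weights

### 3.1 Binary-State Benchmark

**Proposition 1 (Two States).** *For every $p\ne0$, $\alpha^*(p,2)=1/|p|$. No $\alpha>1/|p|$ is safe, even for two-state $\alpha$-tempered societies with equal weights and independent signals.*

### 3.2 Multiple States

**Theorem 1 (Exact Threshold Under Common Weights).** *Fix $p\neq0$, and consider all societies with common weights and any finite number of states. A level $\alpha$ is safe if and only if*
$$\alpha\le\bar\alpha(p)\equiv\begin{cases}1/|p| & p<0,\\ 1 & 0<p\le1,\\ 1/p^2 & p\ge1.\end{cases}$$
*If $p>0$ and $\alpha>\bar\alpha(p)$, some $\alpha$-tempered society with equal weights and i.i.d. signals rejects the truth.*

For the power-mean rule and correct models, the cutoff in Chen's Proposition 9 can thus be chosen independently of the signals, the weights, the size of the society and the number of states.

The exponent $p^2$ arises because the order acts twice. Suppose the social belief is spread over many false states, and a rare signal multiplies one of them by $M$ while eliminating the others. First, the power mean rewards the favored state by $M^p$, so the signal is useful even when there are about $M^p$ false states. Second, a recipient's normalizing constant is then about $M^{1-p}$, which raises her effective weight by $M^{p(p-1)}$. Definition 1 lets such signals occur with total probability of order $M^{p-1/\alpha}$. Their influence is therefore of order $M^{p^2-1/\alpha}$.

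*Remark 1 (Relation to the Weighted $p$-Entropy).* Chen's divergence is
$$\mathcal D(\theta',\theta)=\frac1p\,\mathbb E\log\sum_iw_i\Big(\frac{u_i(\theta')}{u_i(\theta)}\Big)^p .$$
If $p>0$ and $\bar\alpha(p)<\alpha<1/p$, then (2) and Jensen's inequality give $\mathcal D(\theta,\theta^*)<0<\mathcal D(\theta^*,\theta)$ for every false $\theta$. The societies of Theorem 1 then reject a true state that is the unique, strict minimizer of the weighted $p$-entropy.

## 4 Learning With Individual Weights

### 4.1 The Limits of Underreaction

**Theorem 2 (Thresholds on Networks).** *Let $K\ge3$.*

*(i) If $p\le1$ and $p\neq0$, then $\min\{1,1/|p|\}\le\alpha^*(p,K)\le1/|p|$.*

*(ii) If $1<p<2$, then*
$$\frac{(p-1)(2-p)}{4p^2}\,K^{1-p}\ \le\ \alpha^*(p,K)\ \le\ \frac{72}{p}\,(K-2)^{1-p}.$$

*(iii) If $p\ge2$, then $\alpha^*(p,K)=0$. For every $\alpha\in(0,1/p]$, some three-state $\alpha$-tempered society with all $w_{ij}>0$ rejects the truth. If $p>2$, its signals can be independent across individuals.*

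In part (iii), everyone listens to everyone, and everyone has a correct model that identifies the state. The society does depend on $\alpha$. As $\alpha$ falls, the construction uses more individuals and more unequal weights.

### 4.2 Proof Sketch of Theorem 2

**Counterexamples.** Extend Example 1 to $K-1$ camps, and let a follower hold total odds $\varepsilon\le1$ on the rival states. Listening to the rivals raises the $p$-th power of her odds on the truth by the fraction $(K-2)^{1-p}\varepsilon^p$. Selection lowers it by a fraction of order $\alpha\varepsilon^2$. For $p>2$, selection wins when $\varepsilon$ is small. For $p<2$, taking $\varepsilon=1$ gives the rate $K^{1-p}$.

At $p=2$ the two effects have the same order. I then pass one imported doubt along a long chain of individuals. It is imported once, but it produces selection at every link.

**Safety.** I construct a function of beliefs that falls on average in both stages. Pooling calls for convexity in the $p$-th powers of the odds. Updating calls for concavity in their $(1/\alpha)$-th powers. A norm that is quadratic in coordinates below $1/K$, and of order $p$ above, does both, with enough convexity to spare to offset selection. The two properties are versions of $p$-convexity and $q$-concavity for lattice norms (Lindenstrauss and Tzafriri, 1979).

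## 5 Conclusion

Under power-mean pooling with common weights, one explicit level of underreaction rules out group irrationality in every environment. With individual weights, such a level exists only for $p\le1$. Between orders one and two it must shrink polynomially with the number of states, and from order two onward three states are enough to eliminate it.

I have not determined the exact constants in Theorem 2(ii), or the exact network threshold for $0<|p|<1$. It also remains open whether the failure at $p=2$ can occur with independent signals.

## A Proofs

Throughout, $q\equiv1/\alpha$, and $\delta_\theta$ is the point mass on $\theta$.

### A.1 Auxiliary Results

**Lemma 1 (Potential).** *Let $\Psi\ge0$ be continuous on $\{\mu:\mu(\theta^*)>0\}$ and tend to infinity as $\mu(\theta^*)\to0$. Suppose that:*

*(a) if $v$ pools full-support beliefs $\mu_j$ with weights $w_j$, then $\Psi(v)\le\sum_jw_j\Psi(\mu_j)$;*

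*(b) if $\mu$ is any individual's update of a belief $v\ne\delta_{\theta^*}$ with $v(\theta^*)>0$, then $\mathbb E\Psi(\mu)<\Psi(v)$.*

*Then $\mu_{i,t}(\theta^*)\to1$ almost surely for all $i$.*

*Proof.* Let $\pi>0$ be the stationary distribution of $(w_{ij})$, and let $V_t=\sum_i\pi_i\Psi(\mu_{i,t})$. Let $d_i(v)\geq 0$ be the gap in (b), which is continuous in $v$. Then
$$\mathbb E[V_t|\mathcal F_{t-1}]\le V_{t-1}-\sum_i\pi_id_i(v_{i,t}),$$
where $\mathcal F_{t-1}$ is the history through period $t-1$. Hence, almost surely, $V_t$ is bounded and $d_i(v_{i,t})\to0$. By (a), $v_{i,t}$ stays in a compact sublevel set of $\Psi$, on which $d_i$ vanishes only at $\delta_{\theta^*}$. So $v_{i,t}\to\delta_{\theta^*}$, and therefore $\mu_{i,t}\to\delta_{\theta^*}$. □

**Lemma 2 (Drift).** *Let $X_t$ be adapted. Suppose that whenever $X_t\ge x_0$, we have $X_{t+1}\ge X_t+Y_{t+1}$, where $Y$ is adapted, $|Y_{t+1}|\le C$ and $\mathbb E[Y_{t+1}|\mathcal F_t]\ge\gamma>0$. Then $\liminf X_t/t>0$ with probability tending to one as $X_0\to\infty$.*

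*Proof.* Set $Y_{t+1}=\gamma$ when $X_t<x_0$. By Azuma's inequality and a union bound, the centered partial sums of $Y$ exceed $-x-\gamma t/2$ for all $t$, with probability tending to one as $x\to\infty$. Take $x=X_0-x_0$. On this event, induction gives $X_t\ge x_0+\gamma t/2$. □

The next lemma is a version of the local analysis in Chen (2025).

**Lemma 3 (Local Dynamics).** *Suppose weights are common, and fix $\theta$.*

*(a) For every $\delta'>0$, any given neighborhood of $\delta_\theta$ is reached from $\{v(\theta)\ge\delta'\}$ in bounded time with probability bounded away from zero.*

*Moreover, there is $\delta>0$ such that the following hold, where $\tau$ is the first time that some $\theta'\ne\theta$ has $v_t(\theta')\ge\delta$.*

*(b) If $\mathcal D(\theta',\theta)>0$ for some $\theta'$, then $\tau<\infty$ almost surely.*

*(c) If $v_1$ is close enough to $\delta_\theta$, then with probability at least $1/2$, every $\theta'$ with $\mathcal D(\theta',\theta)<0$ has $v_t(\theta')<\delta$ for all $t\le\tau$, and $v_t(\theta')\to0$ if $\tau=\infty$.*

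*Proof.* Pooled odds lie between the individual odds. So if everyone receives good news for $\theta$, the social odds of $\theta$ against each other state rise by at least a fixed factor. This proves (a).

The increment of $\log v_t(\theta')$ is a continuous function of $v_t$ for each signal profile, and at $v_t=\delta_\theta$ its mean is $\mathcal D(\theta',\theta)$. Choose $\delta$ so that, before $\tau$, each increment differs from its value at $\delta_\theta$ by less than half the smallest nonzero $|\mathcal D(\theta',\theta)|$. In (b), $\log v_t(\theta')$ is then bounded below until $\tau$ by a random walk with positive drift. In (c), it is bounded above by a random walk with negative drift, whose supremum is almost surely finite. Both claims follow. □

### A.2 Proof of Proposition 1

Let $\Theta=\{\theta^*,\theta\}$ and $\Psi(\mu)=(\mu(\theta)/\mu(\theta^*))^{|p|}$. By (1), the pooled value of $\Psi$ is a weighted average of the $\Psi(\mu_j)$. The weights are proportional to $w_j\mu_j(\theta^*)^p$ if $p>0$, and to $w_j\mu_j(\theta)^p$ if $p<0$. In both cases the factor multiplying $w_j$ decreases in $\Psi(\mu_j)$, so Chebyshev's sum inequality gives condition (a) of Lemma 1. If $\alpha<1/|p|$, then (2) gives condition (b).

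Now let $\alpha>1/|p|$. Take an $\alpha$-tempered society with equal weights and informative i.i.d. binary signals. Then $\mathbb Eu_i(\theta)^{|p|}>1$, so $\mathbb E\log\big(\frac1n\sum_iu_i(\theta)^{|p|}\big)>0$ for large $n$.

If $p>0$, this says $\mathcal D(\theta,\theta^*)>0$. Lemma 3(b) and the Markov property then rule out convergence to $\delta_{\theta^*}$. If $p<0$, it says $\mathcal D(\theta^*,\theta)<0$. Parts (a) and (c) then give convergence to $\delta_\theta$ with positive probability. □

### A.3 Proof of Theorem 1

#### A.3.1 Proof of the "If" Direction

Write $v=v_t$ and $v'=v_{t+1}$, and let $f_i=\sum_\theta v(\theta)u_i(\theta)$. By (1),
$$\frac{v'(\theta)}{v'(\theta^*)}=\frac{v(\theta)}{v(\theta^*)}\Big(\sum_i\omega_iu_i(\theta)^p\Big)^{1/p},\qquad\omega_i\equiv\frac{w_if_i^{-p}}{W},\quad W\equiv\sum_jw_jf_j^{-p}.\tag{3}$$

**Case (i): $p\ge1$.** Define
$$A_i=\sum_\theta v(\theta)u_i(\theta)^p,\qquad B_i=\sum_\theta v(\theta)u_i(\theta)^{p^2},\qquad\bar A=\sum_i\omega_iA_i.$$
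Summing (3) over $\theta$ and using concavity gives $v(\theta^*)/v'(\theta^*)\le\bar A^{1/p}$.

Since $A_i\ge f_i^p$, we have $W\bar A\ge1$. Hölder's inequality applied to $u^p=u^{p/(p+1)}u^{p^2/(p+1)}$ gives $A_i^{p+1}\le f_i^pB_i$. Therefore
$$\Big(\frac{v(\theta^*)}{v'(\theta^*)}\Big)^{p^2}\le\bar A^p\le W\bar A^{p+1}\le W\sum_i\omega_iA_i^{p+1}\le\sum_iw_iB_i .$$
If $\alpha\le1/p^2$, then $\mathbb EB_i\le1$. So $v_t(\theta^*)^{-p^2}$ is a supermartingale, and $v_t(\theta^*)$ converges almost surely to a positive limit. By Lemma 3(a) and the conditional Borel–Cantelli lemma, this limit is one.

**Case (ii): $0<p\le1$.** The normalizer is at most one, and the power mean is at least the harmonic mean. Hence $1/v'(\theta^*)\le\sum_iw_if_i/v(\theta^*)$. If $\alpha\le1$, then $\mathbb Ef_i\le1$, and we conclude as in Case (i).

**Case (iii): $p<0$.** Let $I(\theta)=-\sum_iw_i\mathbb E\log u_i(\theta)$, which is uniquely minimized at $\theta^*$ by (2). By full support and Assumption 1, the ratios $u_i(\theta')/u_i(\theta)$ are not always equal across individuals when $\theta'\neq\theta$. Comparison with the geometric mean thus gives
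$$\mathcal D(\theta',\theta)<I(\theta)-I(\theta').\tag{4}$$
If $\alpha\le1/|p|$ and $\theta\neq\theta^*$, strict Jensen gives
$$\mathcal D(\theta^*,\theta)=-\frac1{|p|}\,\mathbb E\log\sum_iw_iu_i(\theta)^{|p|}>0.$$

I claim that for each $\theta$ and $\delta'>0$, the probability of correct learning is bounded away from zero on $\{v(\theta)\ge\delta'\}$. The proof is by induction in increasing order of $I(\theta)$. By Lemma 3(a), we may start near $\delta_\theta$.

For $\theta=\theta^*$, the claim follows from (4) and Lemma 3(c). For $\theta\ne\theta^*$, parts (b) and (c) show that, with probability at least $1/2$, some $\theta'\neq\theta$ with $\mathcal D(\theta',\theta)\ge0$ attains mass $\delta$. By (4), $I(\theta')<I(\theta)$, so the induction hypothesis applies.

Some state always has mass at least $1/K$. The conditional probability of correct learning is therefore always bounded away from zero, and Lévy's 0–1 law completes the proof. □

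#### A.3.2 Proof of the "Only If" Direction

Proposition 1 covers $p<0$. Let $p>0$ and $\alpha>\bar\alpha(p)$.

**Step 1: Signals.** The false states are $1,\dots,k$. Fix $M>1$, $\varepsilon\in(0,1)$ and a small $\eta>0$. Under $\theta^*$, each individual independently draws a signal from the following distribution $P$.

| Signal | Probability | Multipliers of the false states |
|---|---|---|
| $j\in\{1,\dots,k\}$ | $\varepsilon/k$ | $M$ for state $j$, and $\eta$ for the others |
| $+$ | $\eta$ | $2$ for all |
| $-$ | $\eta$ | $1/2$ for all |
| $0$ | $1-\varepsilon-2\eta$ | $\lambda$ for all |

Choose $\lambda$ so that $\mathbb Eu(\theta)^q=1$. Then $l(s|\theta)=P(s)u_s(\theta)^q$ defines an $\alpha$-tempered society that satisfies Assumption 1.

Let $r(j)=v(j)/v(\theta^*)$. With equal weights, (3) shows that the increments of $\log r$ are a uniformly continuous function of $v$ and of the empirical distribution of signals. Define the *limit map* by replacing the empirical distribution with $P$, and $v$ with its conditional distribution on the false states.

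**Step 2: Growth at the uniform belief.** First set $\eta=0$, and let $m=M/k$, $A=M^p/k$ and $B=M^q/k$. Then $(1-\varepsilon)\lambda^q+\varepsilon B=1$. When all $r(j)$ are equal, the limit map multiplies each $r(j)^p$ by
$$\frac{1-\varepsilon+\varepsilon Am^{-p}}{(1-\varepsilon)\lambda^{-p}+\varepsilon m^{-p}}.$$
This exceeds one if and only if
$$(1-\varepsilon)(1-\lambda^{-p})+\varepsilon(A-1)m^{-p}>0.\tag{5}$$

- If $p>1$ and $q<p^2$, take $M^p=2k$ and $\varepsilon=1/(2+2B)$. Then $\lambda^q\ge1/2$, so the first term is bounded below. The second equals $M^{p^2-p}/[2^{p+1}(1+2M^{q-p})]$, which tends to infinity with $k$.
- If $p\le1$ and $q<1$, take $M^q=k/2$ and $\varepsilon=1/2$. Then $\lambda^q=3/2$, so the first term is a positive constant. The second is at least $-m^{-p}/2$, which tends to zero as $k\to\infty$.

Fix $k$ so that (5) holds. Then fix $\eta>0$ small enough that the growth factor still exceeds one.

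**Step 3: Growth from every belief.** Now let $v$ be any distribution on the false states. Signal $j$ has normalizer $f^j=\eta+(M-\eta)v(j)$. The limit map has the form
$$r'(j)^p=r(j)^p\big(a+a'(f^j)^{-p}\big),$$
where $a,a'>0$ depend continuously on $v$ but not on $j$. Since $v(j)/f^j$ increases in $v(j)$, the map preserves the ranking of the $r(j)$. Since $f^j$ is strictly increasing in $v(j)$, lower-ranked states grow strictly faster.

Hence the spread $S=\log(\max_jr(j)/\min_jr(j))$ never increases. For any $S_0>0$, the inequality $S\ge S_0$ implies $\max v-\min v\ge(1-e^{-S_0})/k$. By compactness, $S$ then falls by an amount bounded away from zero.

By Step 2, we can choose $S_0,\gamma>0$ so that $\log\min_jr(j)$ rises by at least $\gamma$ whenever $S\le2S_0$. Its increments are bounded everywhere. So for a large constant $C$, the limit map always raises
$$X\equiv\log\min_jr(j)-C(S-S_0)^+$$
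by at least $\gamma$.

**Step 4: A finite society.** The function $X$ is Lipschitz in $\log r$, and $v(\theta^*)\le e^{-X}$. By uniform continuity and the law of large numbers, for large $n$ the actual process $X_t$ has bounded increments and drift at least $\gamma/2$ whenever $X_t$ is large.

From any prior, $X_t$ becomes arbitrarily large if everyone repeatedly receives signal $+$. Lemma 2 now shows that the society rejects the truth. □

### A.4 Proof of Theorem 2: Safe Reactions

For part (i), let $s=\max\{1,-p\}$ and $\Psi(\mu)=\mu(\theta^*)^{-s}$. Condition (a) of Lemma 1 holds because the normalizer is at most one and $p\ge-s$. Updating multiplies $\Psi(v)$ by $(\sum_\theta v(\theta)u_i(\theta))^s\le\sum_\theta v(\theta)u_i(\theta)^s$. So (2) gives condition (b) for $\alpha<1/s$. The upper bound follows from Proposition 1.

For part (ii), let $1<p<2$, and set
$$q=\frac{4p^2K^{p-1}}{(p-1)(2-p)}>2,\qquad b=\frac1K,\qquad\phi(x)=(x+b)^p-b^p-pb^{p-1}x .$$
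The derivative $\phi'$ is concave, vanishes at zero, and satisfies $0<\phi'(x)\le px^{p-1}$ for $x>0$. It follows that:

- $\phi(x)\le x^p$;
- $\phi(tx)\ge t^2\phi(x)$ for $t\in[0,1]$;
- $z\mapsto\phi(z^{1/q})$ is strictly concave.

For nonzero $x\in\mathbb R_+^\Theta$, define the Luxemburg norm $\|x\|_\phi$ by $\sum_\theta\phi(x_\theta/\|x\|_\phi)=1$. The first property gives $\|x\|_\phi\le\|x\|_1$. I apply Lemma 1 to
$$\Psi(\mu)=\big(\|\mu\|_\phi/\mu(\theta^*)\big)^q .$$

The key estimate concerns the convexity of $\phi$ as a function of $x^p$. Define
$$g(x)=\frac{\phi'(x)}{px^{p-1}},\qquad\mathcal B(x,y)=\phi(x)-\phi(y)-g(y)(x^p-y^p).$$

**Lemma 4 (Convexity Gap).** *Let $x,y$ be positive vectors with $\sigma\equiv\|x\|_1\ge1$ and $\bar\sigma\equiv\|y\|_1\ge1$, and let $t=\sigma/\bar\sigma$. Then*
$$t^p-1-p\log t\le\frac q2\sum_\theta\mathcal B(x_\theta,y_\theta).$$

*Proof.* Let $h(t)=t^p-1-p(t-1)$.

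**Step 1: One coordinate.** For scalars, $\mathcal B(x,y)=\int_y^x(x^p-s^p)g'(s)\,ds$. By concavity of the power $2-p$,
$$g'(s)=(p-1)b^{p-1}s^{-p}\Big[1-\Big(\frac b{s+b}\Big)^{2-p}\Big]\ge(p-1)(2-p)b^{p-1}\frac{s^{1-p}}{s+b}.$$
In addition,
$$\frac{|x^p-s^p|}{s^{p-1}}\ge\frac1p\cdot\frac{|(x+b)^p-(s+b)^p|}{(s+b)^{p-1}}.$$
For $x=s+d>s$, this holds because $s[(1+d/s)^p-1]$ decreases in $s$. For $x<s$, the left side is at least $s-x$ and the right side is at most $s-x$. Substituting both bounds and integrating,
$$\mathcal B(x,y)\ge\frac{2-p}p\,b^{p-1}(y+b)\,h\Big(\frac{x+b}{y+b}\Big).$$

**Step 2: Summation.** Since $h$ is convex and $Kb=1$,
$$\sum_\theta(y_\theta+b)\,h\Big(\frac{x_\theta+b}{y_\theta+b}\Big)\ge(\bar\sigma+1)\,h\Big(\frac{\sigma+1}{\bar\sigma+1}\Big)\ge\frac{\bar\sigma}2h(t).$$
For the last inequality, view both sides as functions of $\sigma\ge1$. They and their first derivatives vanish at $\bar\sigma$. Their second derivatives are ordered because $(\sigma+1)^{p-2}(\bar\sigma+1)^{1-p}\ge(2\sigma)^{p-2}(2\bar\sigma)^{1-p}$.

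**Step 3: The logarithm.** For $t\ge1$, comparing second derivatives gives $p(t-1-\log t)\le h(t)/(p-1)$. For $t\le1$, we have $t-1-\log t\le(1-t)^2/(2t)$ and $h(t)\ge p(p-1)(1-t)^2/2$. Since $1/t\le\bar\sigma$, both cases yield
$$t^p-1-p\log t=h(t)+p(t-1-\log t)\le\frac p{p-1}\,\bar\sigma h(t).$$
Combining the three steps proves the lemma. □

**Condition (a).** Discard any $j$ with $w_j=0$. Let $e_j=\mu_j/\|\mu_j\|_\phi$ and $\sigma_j=\|e_j\|_1\ge1$. Let $\tilde{\mathbb E}$ denote averaging over $j$ with probabilities $\tilde w_j\propto w_j\sigma_j^{-p}$. Since $\mu_j=e_j/\sigma_j$, the pooled belief $v$ is proportional to $y\equiv(\tilde{\mathbb E}e_j^p)^{1/p}$, where powers are taken coordinatewise. Also $\|y\|_1\ge\tilde{\mathbb E}\sigma_j\ge1$.

Put $t_j=\sigma_j/\|y\|_1$. The linear terms of $\mathcal B$ average to zero, so Lemma 4 gives
$$\tilde{\mathbb E}\log\frac{\tilde w_j}{w_j}=\log\tilde{\mathbb E}t_j^p-\tilde{\mathbb E}\log t_j^p\le\tilde{\mathbb E}\big[t_j^p-1-p\log t_j\big]\le\frac q2\Big(1-\sum_\theta\phi(y_\theta)\Big).$$
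The left side is nonnegative, so $\|y\|_\phi\le1$. Hence $\sum_\theta\phi(y_\theta)\ge\|y\|_\phi^2$, and the right side is at most $-q\log\|y\|_\phi$.

Finally, $\log y(\theta^*)\ge\tilde{\mathbb E}\log e_j(\theta^*)$ and $\Psi(\mu_j)=e_j(\theta^*)^{-q}$. Therefore
$$\log\Psi(v)=q\log\|y\|_\phi-q\log y(\theta^*)\le\tilde{\mathbb E}\log\frac{w_j\Psi(\mu_j)}{\tilde w_j}\le\log\sum_jw_j\Psi(\mu_j).$$

**Condition (b).** The function $G(z)=\|z^{1/q}\|_\phi^q$ is increasing and homogeneous of degree one. For a random vector $z$, the vector $\mathbb Ez/\mathbb EG(z)$ is an average of the vectors $z/G(z)$. Each of these satisfies $\sum_\theta\phi((z_\theta/G(z))^{1/q})=1$. Strict concavity thus gives $\mathbb EG(z)<G(\mathbb Ez)$, unless the direction of $z$ is deterministic.

Let $r=v/v(\theta^*)$ and $z=(r\,u_i)^q$. Then $z(\theta^*)=1$, and some other coordinate is nonconstant if $v\ne\delta_{\theta^*}$. If the reaction is at most $1/q$, then $\mathbb Ez\le r^q$. Hence
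$$\mathbb E\Psi(\mu)=\mathbb EG(z)<G(r^q)=\Psi(v).$$
By Lemma 1, the level $1/q$ is safe. □

### A.5 Proof of Theorem 2: Counterexamples

Let $p>1$. By Proposition 1, it suffices to consider $\kappa\equiv\alpha p\le1$. I first allow zero weights and zero multipliers, and then show how to remove them.

#### A.5.1 Blueprints

A *blueprint* assigns each individual $i$ a false state $\theta_i$ (her camp) and a layer in $\mathbb Z/D\mathbb Z$. It specifies row-stochastic weights $w^\circ_{ij}\ge0$, a finitely supported signal distribution, and multipliers $u_i^\circ\ge0$, subject to three requirements.

1. Each individual listens only to the preceding layer, and puts positive weight on someone in her own camp.
2. We have $u_i^\circ(\theta^*)=1$ and $u_i^\circ(\theta_i)>0$ for every signal, and $\mathbb Eu_i^\circ(\theta)^q\le1$ for every $\theta$.
3. Layer $0$ consists of one *leader* per camp. Her multiplier is $1$ on her own state and $0$ on every other false state.

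Write $\tau_i=\mu_i(\theta^*)$. In one period,
$$\tau_i'=\frac1{Z_if_i}\Big(\sum_jw^\circ_{ij}\tau_j^p\Big)^{1/p},\tag{6}$$
where $Z_i$ and $f_i$ are the normalizers of the two stages.

In the *linearized dynamics*, beliefs are supported on the false states and evolve by the usual rules. The vector $\tau\ge0$ is carried along by (6), using the normalizers of those beliefs. This recursion is monotone and homogeneous in $\tau$.

Start each leader at the point mass on her own state, with $\tau_i=1$. Let $\Lambda>0$ be the largest $\tau_i$ among the leaders $D$ periods later. By the layer structure, $\Lambda$ depends only on the signals in those periods. Call the blueprint *contracting* if $\mathbb E\log\Lambda<0$.

**Lemma 5 (From Blueprints to Societies).** *If a contracting blueprint exists, then some $\alpha$-tempered society with the same states and all weights positive rejects the truth. If the blueprint's signals are independent across individuals, so are the society's.*

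*Proof.* Fix a small $\eta>0$, and let $L=\log(1/\eta)$. The positive constants $c,C$, and those implicit in $O(\cdot)$, do not depend on $\eta$.

**Step 1: The society.** Set $w_{ij}=(1-\eta)w^\circ_{ij}+\eta/n$. Add one signal $s_\theta$ for each $\theta\in\Theta$ to every individual's signal set. Under $\theta^*$, draw a profile from the blueprint. Then, independently for each individual, replace her signal with probability $\eta$ by a uniform draw from her signal set. This distribution has full support and preserves independence.

Let $l_i(\cdot|\theta^*)$ be its marginal. For a false $\theta$, define
$$l_i(s|\theta)=l_i(s|\theta^*)\big[(1-\sqrt\eta)\,u_i^\circ(s,\theta)^q+\eta\big]$$
on the blueprint's signals. Set $l_i(s_{\theta'}|\theta)=\eta^2$ for $\theta'\ne\theta$, and give $s_\theta$ the remaining probability. By requirement 2, this remainder is at least $\sqrt\eta-O(\eta)$.

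Each added signal has probability $\eta/|S_i|$ under $\theta^*$. So $s_\theta$ is good news for $\theta$, for every $\theta\in\Theta$, and Assumption 1 holds. With $\psi_i=l_i^\alpha$, all log-multipliers are $O(L)$. On the blueprint's signals, the multipliers tend to $u_i^\circ$ as $\eta\to0$, and a leader's multiplier on a rival state equals $\eta^\alpha$.

Define
$$T_t=\max_i\mu_{i,t}(\theta^*),\qquad m_t=\min_i\mu_{i,t}(\theta_i).$$
In any period, $\log T_t$ changes by $O(L)$, and $\log m_t$ falls by at most $O(L)$. Call a period *clean* if no signal is replaced.

**Step 2: Camps recover from shocks.** Let $i'$ be a member of $i$'s camp with $w^\circ_{ii'}>0$. Since $1\le Z_i\le K$, a clean period gives
$$\mu_{i,t+1}(\theta_i)\ge c\,\mu_{i',t}(\theta_i).$$
If $i$ is a leader and $T_t\le\eta^\alpha$, all states other than $\theta_i$ contribute at most $2\eta^\alpha$ to $f_i$. In that case
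$$\mu_{i,t+1}(\theta_i)\ge c\min\{1,\eta^{-\alpha}\mu_{i',t}(\theta_i)\}.$$
Any chain of $D$ such steps contains an update by a leader. Hence there is $m_*\in(0,1/2]$, independent of $\eta$, such that
$$m_{t+D}\ge m_*\min\{1,\eta^{-\alpha}m_t\}$$
after $D$ clean periods during which $T\le\eta^\alpha$.

Let $J_t$ be the least integer $J\ge0$ with $m_t\ge m_*\eta^{\alpha J/2}$. For small $\eta$, such a run of periods gives $J_{t+D}\le(J_t-1)^+$. In an arbitrary period, $J_t$ rises by at most $O(1)$.

**Step 3: The truth declines when $J_t=0$.** Run the linearized blueprint from any beliefs with $m\ge m_*$ and any $\tau$ with $\max_i\tau_i=1$. During the first $D$ periods, the normalizers are bounded below, so $\max_i\tau_i\le C$.

From period $1$ onward, the leaders hold point masses. Over each further $D$ periods, their largest $\tau_i$ is therefore multiplied by at most a copy of $\Lambda$. These copies are independent along each residue class of time modulo $D$. At time $RD$, every $\tau_i$ is at most $C$ times the largest leader value at one of the last $D$ dates.

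Thus $\log\max_i\tau_i$ at time $RD$ is at most a constant plus the maximum of $D$ sums, each of $R-1$ independent copies of $\log\Lambda$. By the law of large numbers, we can fix $R$ so that this bound has expectation at most $-4$.

Return to the society, and condition on $RD$ clean periods. This leaves the distribution of the blueprint's signals unchanged. For each signal sequence, $T_{t+RD}/T_t$ is a continuous function of $\eta$, of $T_t$, of the ratios $\mu_{i,t}(\theta^*)/T_t$, and of the beliefs conditional on the false states. On the compact set where each conditional belief gives $\theta_i$ mass at least $m_*$, it extends continuously to $\eta=T_t=0$, where it equals the linearized quantity. Hence, for small $\eta$ and $T_t$,
$$J_t=0\quad\Longrightarrow\quad\mathbb E\big[\log(T_{t+RD}/T_t)\,\big|\,\mathcal F_t,\ \text{clean}\big]\le-3 .$$

**Step 4: Drift.** Let $X_t=-\log T_t-C_1LJ_t$, observed every $RD$ periods. Since $T_t\le e^{-X_t}$, a large $X_t$ ensures that $T$ is small enough for Steps 2 and 3 throughout the next block of $RD$ periods. There are three cases.

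- The block is clean and $J_t=0$. Then $J$ is again zero at its end, and $X$ rises by at least $3$ in expectation.
- The block is clean and $J_t\ge1$. Then $J$ falls by at least one, so $X$ rises by at least $3$ if the constant $C_1$ is large.
- The block is not clean. This has probability $O(\eta)$, and $X$ falls by at most $O(L)$.

For fixed $\eta$, these lower bounds on the increment are bounded random variables. Since $\eta L\to0$, their conditional mean is at least $1$ for small $\eta$. Fix such an $\eta$. Lemma 2 then applies to $X$.

**Step 5: Arbitrary priors.** Suppose that every $i$ repeatedly receives $s_{\theta_i}$. Her multiplier on $\theta_i$ is at least $c\eta^{-\alpha/2}$, and all her other multipliers are at most one. Thus $m_{t+1}\ge\min\{1/2,\,c\eta^{-\alpha/2}m_t\}$.

After finitely many periods, $m_t\ge1/2$. From then on, $J_t=0$ and $T_{t+1}\le C\eta^{\alpha/2}T_t$. So $X$ reaches any given level with positive probability, and Lemma 2 shows that the society rejects the truth. □

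It remains to construct contracting blueprints. In the linearized dynamics, write $z_i=(\tau_i/\mu_i(\theta_i))^p$. Updating multiplies $z_i$ by $u_i^\circ(\theta_i)^{-p}$. Pooling within a camp averages the $z_j$ with weights proportional to $w_{ij}^\circ\mu_j(\theta_i)^p$. I also use the bound
$$(1+x)^{-\kappa}=\Big(1-\frac x{1+x}\Big)^\kappa\le1-\frac{\kappa x}{1+x}\le1-\kappa x+2\kappa x^2\qquad\text{for }|x|\le\tfrac12.\tag{7}$$

#### A.5.2 The Cases $1<p<2$ and $p>2$

Let $k=K-2$, $D=2$ and $\varepsilon\in(0,1]$. Set
$$\rho=(1+\varepsilon)^{-p},\qquad\Delta=\frac{1-\rho}{1+\rho}\ge\frac\varepsilon3,\qquad\delta=\frac\Delta4 .$$
Each of the $k+1$ camps has a leader and $N$ followers. A leader listens equally to her followers. A follower's weights are proportional to $1$ on her own leader and $(\varepsilon/k)^p$ on each other leader. After pooling, she has total odds $\varepsilon$ on the rival states against her own, and $z=1+k^{1-p}\varepsilon^p$.

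Each follower then sees an independent fair coin.

- On heads, her multiplier is $(1+\delta)^\alpha$ on her own state and $0$ on the rival states. Her posterior on her own state is $1$.
- On tails, her multiplier is $(1-\delta)^\alpha$ on all false states. Her posterior on her own state is $1/(1+\varepsilon)$.

These multipliers satisfy requirement 2. As $N\to\infty$, $\Lambda^p$ converges in probability to
$$(1+k^{1-p}\varepsilon^p)\,\frac{(1+\delta)^{-\kappa}+\rho(1-\delta)^{-\kappa}}{1+\rho}.$$
By (7), the second factor is at most
$$1-\kappa\delta\Delta+2\kappa\delta^2=1-\frac{\kappa\Delta^2}8\le1-\frac{\kappa\varepsilon^2}{72}.$$
Also, $\log\Lambda$ is bounded uniformly in $N$. The blueprint is therefore contracting for large $N$ whenever
$$k^{1-p}\varepsilon^p\le\frac{\alpha p\,\varepsilon^2}{72}.$$

With $\varepsilon=1$, this holds for $\alpha\ge72k^{1-p}/p$. Together with Lemma 5 and Proposition 1, this proves the upper bound in part (ii). If $p>2$ and $K=3$, it holds for any given $\alpha$ once $\varepsilon$ is small. This proves part (iii) for $p>2$, with independent signals.

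#### A.5.3 The Case $p=2$

There are two symmetric camps, and $D=N+2$. In each period, one fair coin is observed by everyone in layer $1$. Each camp has the following members besides its leader.

- *Carrier $0$* is in layer $1$. She weights her own leader and the rival leader in the ratio $1:\varepsilon_0^2$, where $\varepsilon_0=1/4$. Her multiplier on the rival state is $0$ on heads and $1$ on tails. Her multiplier on her own state is $1$.
- *Informants $1,\dots,N$* are in layer $1$ and listen only to their leader. Informant $j$ has multiplier $(1+\delta_j)^\alpha$ on her own state after heads and $(1-\delta_j)^\alpha$ after tails. Her multiplier on the rival state is $0$.
- *Relays* pass informant $j$'s belief unchanged to layer $j$.
- *Carrier $j$*, for $1\le j\le N$, is in layer $j+1$. She listens equally to carrier $j-1$ and to the relayed belief of informant $j$.

Relays and carriers $1,\dots,N$ have all multipliers equal to $1$. The leader listens only to carrier $N$.

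Let $z_j$ be carrier $j$'s value of $z$. By symmetry, $\Lambda^2=z_N$. Also $z_0=1+\varepsilon_0^2$.

After tails, let $\varepsilon_j$ be carrier $j$'s odds on the rival state, and let $a_j=1/(1+(1+\varepsilon_j)^2)$. Pooling gives
$$\varepsilon_j^2=a_{j-1}\varepsilon_{j-1}^2,\qquad z_j=a_{j-1}z_{j-1}+(1-a_{j-1})(1-\delta_j)^{-\kappa}.$$
After heads, the rival state has been eliminated, and $z_j=\frac12z_{j-1}+\frac12(1+\delta_j)^{-\kappa}$.

In both cases $z_N$ is a convex combination of $z_0$ and the informants' values. The weight on $z_0$ is at most $2^{-N}$. The weights on informant $j$ after heads and after tails are
$$\omega_j^H=2^{j-1-N},\qquad\omega_j^T=(1-a_{j-1})\prod_{i=j}^{N-1}a_i .$$
These weights do not depend on the $\delta_j$. Choose
$$\delta_j=\frac{\omega_j^H-\omega_j^T}{4(\omega_j^H+\omega_j^T)}.$$
Then (7) gives
$$\mathbb Ez_N\le1+2^{-N}\varepsilon_0^2-\frac\kappa{16}\sum_{j=1}^N\frac{(\omega_j^H-\omega_j^T)^2}{\omega_j^H+\omega_j^T}.\tag{8}$$

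I now show that each term with $j\le N-3$ is at least a constant times $2^{-N}$. The inequality $1+x^2\ge2x$ gives
$$2(1-a_{j-1})\le1+\varepsilon_{j-1},\qquad2a_i\le\frac1{1+\varepsilon_i}.$$
Since $\varepsilon_i\le1/4$, we have $\varepsilon_{i+1}\ge0.62\,\varepsilon_i$. Hence $\varepsilon_j+\varepsilon_{j+1}\ge\varepsilon_{j-1}$, and so
$$\frac{\omega_j^T}{\omega_j^H}\le\frac{1+\varepsilon_{j-1}}{(1+\varepsilon_j)(1+\varepsilon_{j+1})(1+\varepsilon_{j+2})}\le\frac1{1+\varepsilon_{j+2}}\qquad\text{for }j\le N-3 .$$
Moreover, $\varepsilon_i\le2^{-i/2}\varepsilon_0$ is summable, and $a_i\ge\frac12(1+\varepsilon_i)^{-2}$. It follows that $\varepsilon_j^2\ge c\,2^{-j}$ for an absolute constant $c>0$.

Each of the first $N-3$ terms in (8) is therefore at least $c'\,2^{j-N}2^{-j}$, for an absolute constant $c'>0$. Thus
$$\mathbb Ez_N\le1+2^{-N}\Big(\varepsilon_0^2-\frac{c'\kappa(N-3)}{16}\Big),$$
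which is less than one for large $N$. By Jensen's inequality, $\mathbb E\log\Lambda<0$. Lemma 5 completes the proof of part (iii). □
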